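# The Exact Regret of Learning Under a Budget: Application in Cancer Screening Without a Fixed Patient Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—A diagnostic support tool should avoid unnecessary biopsies while missing few cancers. If patients do not follow a fixed distribution, sublinear regret is known to be impossible. This paper determines the regret that is possible. Suppose that at most $\rho T$ cancers may be missed among $T$ patients, with $\rho\le0.07$. For every class containing two nontrivial diagnostic rules, the minimax number of excess false positives per patient converges to $(3-2\sqrt2)(1-2\rho)$ if the class has finite Littlestone dimension, and to $(1-\sqrt\rho)^2$ otherwise. The limits are the same when only biopsies reveal outcomes. The method also shows that adversarial bandits with one knapsack have minimax regret $(3-2\sqrt2+o(1))T$ over a wide range of budgets. Algorithms that converge to the optimum on stationary populations cannot attain this value: their best worst-case constant is exactly $(1-\rho)^2/4$. On any fixed patient stream, however, vanishing regret is achievable for most lengths of the audit period.**

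***Index Terms*—Computer-aided diagnosis, online learning, Neyman–Pearson classification, bandits with knapsacks, minimax regret.**

## I. Introduction

A physician who sees a borderline mammogram must choose between a biopsy and a short-interval follow-up. Song, Hsu, Xu and van der Schaar [1] treated this choice as an online learning problem: minimize false positives subject to a tolerance on false negatives. They stated the same sublinear regret bound whether the risk threshold for biopsy is supplied or must be inferred from the tolerance.

Their patients come from a fixed distribution, although their regret calculation invokes worst-case arrivals. In practice, referral patterns, equipment and readers all change. Such changes do not prevent learning with a known threshold. A tolerance is different, because it couples the patients. A miss accepted today is unavailable later, when it might have spared many more biopsies.

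This coupling forces linear regret [4], [5]. But regret is at most linear for every algorithm, so this fact does not say whether learning is nearly harmless or nearly useless. That depends on the leading constant. We find the constant and give an algorithm that attains it. At small tolerances, the unavoidable excess is about 17 biopsies per 100 patients. It does not depend on the rule class, provided that the class is learnable online.

Section II reviews earlier work, and Section III gives the model. Section IV presents the algorithm and the main theorems. Section V treats false negative rates, relaxed tolerances, stationary populations and audit lengths. Section VI evaluates the constants, and Section VII concludes. Proofs are in the appendices.

## II. Related Works

### A. Classification Under an Error Constraint

Neyman–Pearson learning from independent samples is developed in [2], [3]. For arbitrary sequences, Mannor, Tsitsiklis and Yu [4] showed that the constrained hindsight optimum is unattainable. Bernstein, Mannor and Shimkin [5] studied the classification case, which is the closest earlier formulation to ours. Both papers replace the optimum by a weaker benchmark. A related impossibility appears in [6]. For prediction intervals, Srinivas [7] obtains nearly matching multiplicative trade-offs between size and coverage. We keep the original benchmark and determine the gap.

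### B. Online Learning With Budgets

Adversarial bandits with knapsacks admit an $O(\log T)$ competitive ratio [8]. With budget $\rho T$, a fraction $\rho$ of the optimum is attainable and is best possible [9], [10]. These ratios permit an additive loss close to $T$. Braverman et al. [11] characterize regret, up to constant factors, through the distance between experts' spending patterns. Table I summarizes the comparison.

**TABLE I. Guarantees under a constraint**

| | Streams | Guarantee |
|---|---|---|
| [1]–[3] | Fixed distribution | Convergence |
| [4], [5] | Arbitrary | Relaxed benchmark |
| [7]–[10] | Arbitrary | Multiplicative |
| [11] | Arbitrary | Regret up to constant factors |
| This paper | Arbitrary | Regret with exact leading constant |

We borrow several ideas.

- Spending just enough to protect a guarantee is the threat-based principle of one-way trading [12]. Its additive version, with only a price range known, has limiting constant $1/e$ [13].
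- Our slots follow the bookkeeping of allocation with free disposal [14]. Known total values are exploited for fair division in [15].
- Our learning step is response-based approachability [16] with the weight update of [17].
- Our lower bounds use increasing sequences of opportunities, as in [4], [8], [12].
- Theorems 5 and 6 use adaptive pacing [9] against a windowed benchmark [20]. Averaging over time scales comes from selective prediction [21], [22].

The main new ingredient is Lemma 1. It charges each improvement of the hindsight solution for the patients needed to produce it.

## III. System Model

### A. Patients and Rules

Patients $t=1,\dots,T$ arrive in turn, and $T$ is known. The learner sees a context $x_t$ and recommends biopsy or follow-up, possibly at random. The outcome $y_t$ is 1 for cancer and 0 for benign. A follow-up earns *reward* $1-y_t$ and incurs *cost* $y_t$. A biopsy has reward and cost zero. Total cost thus counts missed cancers, and total reward counts false positives avoided.

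The stream is arbitrary. The pair $(x_t,y_t)$ may depend on the past, but not on the learner's current random choices. Under *full feedback*, $y_t$ is always revealed, as in [1]. Under *biopsy-only feedback*, it is revealed only after a biopsy, as in [19].

A *rule* is a set of contexts on which follow-up is recommended. The Littlestone dimension of a class $\Pi$ is the largest depth of a complete binary tree of contexts in which every path of decisions is realized by a rule. The *three-context instance* has contexts $\xi_0,\xi_1,\xi_2$ and the two rules $\{\xi_1\}$ and $\{\xi_2\}$.

### B. Diagnostic Recommendation Problem

Fix a budget $B=\rho T$, with $0<\rho<1$. Let OPT be the largest total reward, on the realized stream, of a fixed mixture of rules in $\Pi\cup\{\emptyset\}$ whose total cost is at most $B$. The regret is

$$\mathbb E[\mathrm{OPT}-\text{learner's reward}],$$

which is the expected number of excess false positives. A learner is *admissible* if its expected cost is at most $B$ against every stream. Let $R_T(\Pi)$ be the infimum of the worst-case regret over admissible learners.

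### C. General Budgeted Decisions

More generally, there are $K$ actions. One is *null*, with zero reward and cost. An outcome $\omega=(r,c)$ is a pair of reward and cost vectors in a compact convex set $\Omega\subseteq[0,1]^K\times[0,1]^K$. A rule $\pi$ announces a distribution $\pi_t$ on actions before the outcome, and may use the history. Under *bandit feedback*, only the chosen action's reward and cost are seen.

In diagnosis, biopsy is null, and $\Omega$ is the segment on which follow-up has reward $1-p$ and cost $p$, for $p\in[0,1]$.

## IV. Budgeted Recommendation Algorithm

We first allocate the budget as if risks were visible. We then construct a virtual stream of visible risks whose guarantees transfer to the real patients.

### A. Structure of the Optimal Allocation

Let $B\ge1$. Items arrive with visible values $b_t\ge0$ and costs $c_t\in[0,1]$. An *allocator* irrevocably takes a fraction $z_t$ of each item. Its benchmark is

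$$\widehat{\mathrm{OPT}}=\max\Big\{\sum_t b_tz_t^*:\ \sum_t c_tz_t^*\le B,\ 0\le z_t^*\le1\Big\}.$$

The *slot allocator* with floor $\theta>0$ assigns a level $\ell(s)$ to each slot $s\in[0,B]$, initially $\theta$. It takes items of zero cost in full. For any other item, it computes the *yield* $v=Bb_t/c_t$ and selects a set $I$ of lowest-level slots of measure $c_t$. It takes the fraction

$$z_t=\frac1{c_t}\int_I\Big(1-\frac{\ell(s)}{v}\Big)_+ds, \tag{1}$$

and then replaces $\ell$ by $\max\{\ell,v\}$ on $I$.

**Proposition 1:** The slot allocator earns at least $\widehat{\mathrm{OPT}}-\theta$. Moreover:

(a) Suppose that $\sum_t(b_t+\beta c_t/B)\le V$, where $0\le\beta\le0.07V$. With $\theta=(3-2\sqrt2)(V-2\beta)$, it spends at most $B$.

(b) If $\sum_tb_t\le V$, then for every $\theta$ it spends at most $B\ln(1+V/\theta)$.

The levels record the hindsight solution, and (1) buys exactly the increase in its value. Many small improvements would be expensive to follow. Each improvement uses up patients, however, and the worst case has just two.

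*Proof:* See Appendix A. ■

### B. Description of the Learning Algorithm

Let $\Pi$ be finite, $J=2+4|\Pi|$ and $L=\ln(JT)$. For an action distribution $u$ and an outcome $\omega=(r,c)$, define

$$f_t(u,\omega)=\Big(c\cdot u,\ -r\cdot u,\ (\pm c\cdot\pi_t,\ \pm r\cdot\pi_t)_{\pi\in\Pi}\Big)\in\mathbb R^J.$$

The algorithm is given in Table II. Here an allocator is any procedure that sees a virtual outcome and returns an action distribution. In diagnosis, a virtual risk $p$ is the item with value $1-p$ and cost $p$.

**TABLE II. Budgeted recommendation algorithm**

Initialize $w_j=1$ for $j=1,\dots,J$. For each patient $t$:

1. Find a saddle point $(u_t,\hat\omega_t)$ of $\langle w,f_t(u,\omega)\rangle$, minimizing in $u$ and maximizing in $\omega\in\Omega$.
2. Give the virtual outcome $\hat\omega_t$ to the allocator and record its response $z_t$.
3. With probability $q$, probe. Otherwise, draw an action from $u_t$ with probability $1-13\varepsilon$, and take the null action with probability $13\varepsilon$.
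4. Form an estimate $F_t$ of $\gamma f_t(u_t,\omega_t)$ and set $d_t=F_t-\gamma f_t(z_t,\hat\omega_t)$.
5. Replace each $w_j$ by $w_j(1+\varepsilon d_{t,j})$.

The parameters depend on the feedback.

- **Full:** $q=0$, $\gamma=1$, $\varepsilon=(L/B)^{1/2}$ and $F_t=f_t(u_t,\omega_t)$.
- **Biopsy-only:** $q=\gamma=\varepsilon=(L/B)^{1/3}$. A probe is a biopsy. Set $F_t=f_t(u_t,\omega_t)$ on probes and $F_t=0$ otherwise.
- **Bandit:** $\varepsilon=(KTL/B^2)^{1/3}$, $q=\varepsilon B/T$ and $\gamma=q/K$. A probe plays a uniform action. On probes, $F_t$ keeps only that action's term in each inner product. Otherwise $F_t=0$.

In every case $L=\gamma\varepsilon^2B$. Let $A$ be the allocator's virtual reward. Let $\widehat{\mathrm{OPT}}$ be the best virtual reward of any sequence of action distributions with virtual cost at most $B$.

**Proposition 2:** Suppose that $\varepsilon\le1/20$, and that the allocator spends at most $B'\ge B$ on every virtual stream. Then:

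(a) The learner's expected cost is at most $B'$. Its cost is at most $B'-1$ with probability at least $1-3/T$.

(b) Its expected reward is at least $\mathbb EA-23\varepsilon T$.

(c) With probability at least $1-3/T$, every rule's virtual reward and cost totals are within $8\varepsilon T$ of its real totals, and $\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-16\varepsilon T$.

*Proof:* See Appendix B. ■

When costs are observed, we switch permanently to the null action once the cost exceeds $B'-1$. The budget then holds surely. By (a), this changes the regret by at most 6.

### C. Evaluation of Algorithm Performance

**Theorem 1:** Fix $0<\rho\le0.07$, and let $\Pi$ contain two distinct nonempty rules. Under either full or biopsy-only feedback,

$$\lim_{T\to\infty}\frac{R_T(\Pi)}T=\begin{cases}(3-2\sqrt2)(1-2\rho),&\Pi\text{ has finite Littlestone dimension},\\[2pt](1-\sqrt\rho)^2,&\text{otherwise}.\end{cases}$$

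For finite $\Pi$ and full feedback, a learner that never misses more than $B$ cancers has regret at most

$$(3-2\sqrt2)(T-2B)+CT\sqrt{L/B}, \tag{2}$$

where $C$ is an absolute constant.

*Proof:* See Appendix C. ■

Thus the size of a learnable class affects only the lower-order term. The leading term remains even when there is no risk function to learn.

**Corollary 1:** In the three-context instance, the lower bound $(3-2\sqrt2)(1-2\rho)T-o(T)$ holds even if outcomes follow a fixed risk function $\sigma(x)$ known to the learner.

A function on three points is Lipschitz. Hence the fixed context distribution in [1] cannot be replaced by worst-case arrivals.

### D. Algorithm Performance With General Actions

**Theorem 2:** In the model of Section III-C with finite $\Pi$, under full or bandit feedback, some learner never exceeds the budget and has regret at most

$$(3-2\sqrt2)T+C\varepsilon T.$$

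Conversely, let $B\le T/4$, and allow arbitrary rewards and costs in $[0,1]$. With two non-null actions and the two constant rules, every admissible learner has worst-case regret at least $(3-2\sqrt2)T-O(1)$.

*Proof:* See Appendix C. ■

In particular, adversarial bandits with one knapsack and fixed $K\ge3$ have minimax regret $(3-2\sqrt2+o(1))T$ whenever $\sqrt{T\ln T}\ll B\le T/4$.

## V. Practical Considerations

In this section, feedback is full and $\Pi$ is finite. All parameters other than $T$ are fixed.

### A. False Negative Rate as the Constraint

A tolerance $\eta$ is usually stated as a fraction of the cancers. We then require expected misses to be at most $\eta$ times the number of cancers on each stream. We compare false positive rates with the best mixture that meets the same tolerance.

**Theorem 3:** Let $0<\eta<1/2$ and $0<\varphi<1$. Suppose that the number of cancers is known to be within $T^{3/4}$ of $\varphi T$. Then an excess false positive rate of at most $3-2\sqrt2+o(1)$ is attainable. In the three-context instance, every learner meeting the tolerance has worst-case excess at least

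$$\frac{\sqrt{2-2\eta}-1}{\sqrt{2-2\eta}+1}-o(1).$$

Without information on prevalence, the minimax excess in that instance is $1-\eta-o(1)$, which random guessing attains.

*Proof:* See Appendix D. ■

The first two bounds agree as $\eta\to0$. The last statement explains why a budget or a prevalence must be supplied.

### B. Learning With a Relaxed Tolerance

**Theorem 4:** Let the learner spend $aB$, with $a\ge1$, while the benchmark spends $B$. Regret at most $T/(e^a-1)+o(T)$ is attainable. If $\rho\le e^{-a/2}/18$, some finite class forces regret at least $e^{-a}T/17-o(T)$.

*Proof:* See Appendix D. ■

### C. Convergence on Stationary Populations

Call an admissible learner *convergent* if its regret is at most $o(T)$ under every fixed i.i.d. distribution of patients.

**Theorem 5:** Some convergent learner has regret at most $(1-\rho)^2T/4+o(T)$ on every stream. In the three-context instance, every convergent learner has worst-case regret at least $(1-\rho)^2T/4-o(T)$.

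*Proof:* See Appendix E. ■

The convergence sought in [1] is therefore incompatible with minimax optimality. It raises the small-budget constant from $3-2\sqrt2$ to $1/4$.

### D. Length of the Audit Period

Let $T=2^n$. Divide the stream into audit periods of length $2^k$, each with budget $\rho2^k$ and its own hindsight benchmark. Let $R^{(k)}$ be the regret summed over these periods.

**Theorem 6:** There are learners, one for each $k$ and each respecting its period budgets, such that on every stream fixed in advance, the average of $R^{(k)}$ over $3n/4\le k\le n$ is

$$O\Big(T\,\frac{\log\log T}{\log T}\Big).$$

*Proof:* See Appendix E. ■

A stream can force linear regret at a prescribed audit length, but no stream does so at most of these lengths.

## VI. Numerical Results

The BI-RADS 4A patients in [1] have a prevalence near 10%. Table III evaluates our formulas at this prevalence and the two tolerances used there. The entries are limits as $T\to\infty$, not experimental results. They apply when the budget is large compared with $L$, which requires a much larger cohort than that of [1].

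**TABLE III. Limiting worst-case excess false positives**

| | $\eta=2\%$, $\rho=0.002$ | $\eta=5\%$, $\rho=0.005$ |
|---|---|---|
| Finite Littlestone dimension, per patient | 17.09% | 16.99% |
| Convergent learners, per patient | 24.90% | 24.75% |
| Infinite Littlestone dimension, per patient | 91.26% | 86.36% |
| Known prevalence, per benign patient | 16.67–17.16% | 15.91–17.16% |

## VII. Discussion and Future Works

The contributions of this paper are:

- The exact minimax regret of budgeted diagnosis, for every class with two nonempty rules, with or without follow-up outcomes.
- The exact leading constant for adversarial bandits with one knapsack.
- The exact cost of requiring convergence on stationary populations, and vanishing regret at most audit lengths.

Theorem 1 is restricted to $\rho\le0.07$. Theorem 3 leaves a gap of order $\eta$, and Theorem 4 is sharp only up to a constant factor. The algorithm stores weights for every rule, so large classes need a more efficient implementation. Delayed outcomes and separate budgets for patient subgroups remain to be studied.

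## Appendix A: Proof of Proposition 1

**Lemma 1.** Let $0\le\tau\le0.048$ and $10-7\sqrt2=h_0\le h_1\le\dots\le h_k$. Then

$$F:=\sum_{i=1}^k\Big(1-\frac{h_{i-1}}{h_i}-h_i-\tau\Big)\le\sqrt2-1-2\tau .$$

*Proof:* We first shorten any chain with $k\ge3$ without decreasing $F$. If $h_{k-1}\ge1/4$, the last summand is at most $1-2\sqrt{h_{k-1}}\le0$, so we delete $h_k$. Otherwise we delete $h=h_{k-2}$. This changes $F$ by

$$h+\tau-\Big(1-\frac{h_{k-3}}h\Big)\Big(1-\frac h{h_{k-1}}\Big).$$

Both factors are nonnegative, and $h_{k-3}\ge h_0>1/10$. The change is therefore at least

$$h-\Big(1-\frac1{10h}\Big)(1-4h)=5h+\frac1{10h}-\frac75\ge\sqrt2-\frac75>0.$$

It remains to treat $k\le2$. The case $k=0$ is immediate. For $k=1$,

$$F\le1-2\sqrt{h_0}-\tau<0.366-\tau\le\sqrt2-1-2\tau.$$

For $k=2$, put $s=\sqrt{h_1}$. Since $h_1/h_2+h_2\ge2s$,

$$F+2\tau\le2-h_0/s^2-s^2-2s.$$

The right side is concave in $s>0$. Its derivative vanishes when $h_0=s^3(1+s)$, that is, at $s=\sqrt2-1$. Its value there is $\sqrt2-1$. ■

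*Reward.* By (1), an item of positive cost earns

$$b_tz_t=\frac1B\int_I(v-\ell(s))_+\,ds,$$

which is the increase in the average level. View each such item as $c_t$ units of yield $v$, and add $B$ fictitious units of yield $\theta$. By induction, the levels are the yields of the best $B$ units seen so far. The final average level is therefore at least the fractional knapsack optimum over items of positive cost. Free items are taken in full, so the total reward is at least $\widehat{\mathrm{OPT}}-\theta$.

*Cost.* Each slot passes through a chain of levels $\theta=v_0<v_1<\dots<v_k$, which depends on the slot. Write avg for the average over slots. By (1),

$$\frac{\text{total cost}}B=\operatorname{avg}\sum_{i=1}^k\Big(1-\frac{v_{i-1}}{v_i}\Big). \tag{3}$$

An item raises slots of measure at most $c_t$. In case (a), this gives

$$\operatorname{avg}\sum_{i=1}^k(v_i+\beta)\le\sum_t(b_t+\beta c_t/B)\le V.$$

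Set $\alpha=(2-\sqrt2)/(V-2\beta)$, $h_i=\alpha v_i$ and $\tau=\alpha\beta$. Then $h_0=10-7\sqrt2$ and $\tau\le(2-\sqrt2)(0.07/0.86)<0.048$. By Lemma 1, the right side of (3) is at most

$$\sqrt2-1-2\alpha\beta+\alpha V=1.$$

In case (b), the sum in (3) is at most $\ln(v_k/\theta)$. The average final level is at most $\theta+V$, by the reward calculation. Jensen's inequality completes the proof. ■

## Appendix B: Proof of Proposition 2

The function in step 1 is affine in each argument on compact convex sets, so a saddle point exists. Whatever $\omega_t$ and $z_t$ are,

$$\langle w,f_t(u_t,\omega_t)\rangle\le\langle w,f_t(u_t,\hat\omega_t)\rangle\le\langle w,f_t(z_t,\hat\omega_t)\rangle.$$

Let $\mathbb E_t$ condition on everything before the random choices of step 3, including $\omega_t$. Then $\mathbb E_t\langle w,d_t\rangle\le0$. Thus $\sum_jw_j$ is a positive supermartingale starting at $J$.

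Fix a coordinate $j$. That coordinate of $f_t(u_t,\omega_t)-f_t(z_t,\hat\omega_t)$ has the form $X_t-Y_t$, with $X_t,Y_t\in[0,1]$. One of these is a real reward or cost, and the other is its virtual counterpart. Likewise, $d_{t,j}$ is a difference of two $[0,1]$-valued variables with conditional means $\gamma X_t$ and $\gamma Y_t$. Hence $\mathbb E_td_{t,j}^2\le\gamma(X_t+Y_t)$.

Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, the process

$$N_j=w_j^{-1}\exp\Big(\gamma\varepsilon\sum_t\big[X_t-Y_t-2\varepsilon(X_t+Y_t)\big]\Big)$$

is a positive supermartingale starting at 1. By Markov's inequality, with probability at least $1-2/T$ both $\sum_jw_j$ and $\sum_jN_j$ end at most $JT=e^L$. Call this event $G$. On $G$, we have $\ln(w_jN_j)\le2L=2\gamma\varepsilon^2B$. Rearranging gives, for every coordinate,

$$\sum_tX_t\le(1+5\varepsilon)\sum_tY_t+3\varepsilon B\le\sum_tY_t+8\varepsilon T. \tag{4}$$

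*(a)* On $G$, (4) gives $\sum_tc_t\cdot u_t\le(1+8\varepsilon)B'$. Let $C_t$ be the cost incurred, and put $m_t=\mathbb E_tC_t$. Probes contribute at most $\varepsilon B$ to $\sum_tm_t$. Hence, on $G$,

$$\sum_tm_t\le(1-13\varepsilon)(1+8\varepsilon)B'+\varepsilon B\le(1-4\varepsilon)B'.$$

The process $\exp(\varepsilon\sum C_t-\varepsilon(1+\varepsilon)\sum m_t)$ is a supermartingale. Outside a further event of probability at most $1/T$,

$$\sum_tC_t\le(1+\varepsilon)(1-4\varepsilon)B'+L/\varepsilon\le(1-2\varepsilon)B'.$$

Now $\varepsilon B=L/(\gamma\varepsilon)\ge20$, and the exceptional events add at most 3 to the expected cost. Both claims follow.

*(b)* Since $q\le\varepsilon$, the conditional reward in round $t$ is at least $r_t\cdot u_t-14\varepsilon$. On $G$, (4) gives $\sum_tr_t\cdot u_t\ge A-8\varepsilon T$. The complement of $G$ loses at most $2\le\varepsilon T$ in expectation.

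*(c)* The statement about individual rules is (4), applied with both signs. Next average (4) over a mixture attaining OPT. Its virtual cost is at most $(1+8\varepsilon)B$, and its virtual reward is at least $\mathrm{OPT}-8\varepsilon T$. Scaling it by $1/(1+8\varepsilon)$, using the null action, makes it feasible and loses at most another $8\varepsilon T$. ■

## Appendix C: Proof of Theorems 1 and 2

**Lemma 2.** Let $0<v_0<v_1<\dots<v_k$ satisfy

$$\sum_{i=1}^k(v_i+\rho)\le1,\qquad\sum_{i=1}^k\Big(1-\frac{v_{i-1}}{v_i}\Big)\ge a.$$

Suppose that there are contexts $\xi_j$ and rules $\pi^j$, for $1\le j\le k$, such that $\pi^j$ contains $\xi_j$ but none of $\xi_1,\dots,\xi_{j-1}$. Every learner with expected cost at most $aB$ has worst-case regret at least $v_0T-o(T)$.

*Proof:* Segment $i$ has $\lfloor(v_i+\rho)T\rfloor$ patients with context $\xi_i$. Each has cancer independently with probability $\rho/(v_i+\rho)$. Stream $j$ consists of segments $1,\dots,j$, followed by benign patients with context $\xi_j$.

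Let $z_i$ be the expected fraction of segment $i$ sent to follow-up. It is the same in all streams $j\ge i$. Each action is independent of the current outcome. The learner's expected cost and reward on segment $i$ are therefore $z_iB$ and $z_iv_iT$, up to $O(1)$. Stream $k$ gives $\sum_iz_i\le a+o(1)$.

By the law of large numbers, $\pi^j$ scaled by $1-o(1)$ is feasible on stream $j$ with probability $1-o(1)$. It earns $v_jT-o(T)$ plus the number of final benign patients. Put $A_j=\sum_{i\le j}z_iv_i$, and let $RT$ be the largest of the $k$ regrets. Then $A_j\ge v_j-R-o(1)$. Summation by parts gives

$$\sum_iz_i=\sum_{j<k}A_j\Big(\frac1{v_j}-\frac1{v_{j+1}}\Big)+\frac{A_k}{v_k}\ \ge\ \sum_{i=1}^k\Big(1-\frac{v_{i-1}}{v_i}\Big)+\frac{v_0-R}{v_1}-o(1).$$

Hence $R\ge v_0-o(1)$. ■

*Finite dimension, lower bound.* Two distinct nonempty rules can be ordered so that there are $\xi_1\in\pi^1\setminus\pi^2$ and $\xi_2\in\pi^2$. Apply Lemma 2 with $a=1$ and

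$$(v_0,v_1,v_2)=(1-2\rho)\big(3-2\sqrt2,\ 1-1/\sqrt2,\ 1/\sqrt2\big).$$

Here $v_0/v_1=2-\sqrt2$ and $v_1/v_2=\sqrt2-1$, so both conditions hold with equality.

For Corollary 1, replace the final benign patients by cancers with context $\xi_0$. These offer no reward and cost the rules nothing. The same inequalities hold, and each context now has a fixed risk.

*Finite dimension, upper bound.* Let $\Pi$ be finite. Virtual items satisfy $b_t+c_t=1$, so Proposition 1(a) applies with $\beta=B$ and $V=T$. Proposition 2 then bounds the regret by $(3-2\sqrt2)(T-2B)+O(\varepsilon T)$ under either feedback. If $\varepsilon>1/20$, biopsying everyone satisfies this bound. This proves (2).

For a class of Littlestone dimension $d$, we use the following result of [18]. There are at most $(T+1)^d$ experts, each predicting from the contexts seen so far, such that on every length-$T$ context sequence each rule agrees throughout with some expert. We run the algorithm on these experts. This can only increase OPT. Also $L=O((d+1)\ln T)$, so $\varepsilon\to0$.

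*Infinite dimension, lower bound.* Take a shattered tree of depth $T$. Draw outcomes independently with cancer probability $\sqrt\rho$, and move down the tree along the correct decisions. Some rule makes no error, so regret equals the expected number of false positives. An admissible learner makes at most $B/\sqrt\rho=\sqrt\rho\,T$ follow-ups in expectation. Its regret is thus at least $(1-\sqrt\rho)^2T$.

*Infinite dimension, upper bound.* Use the allocator $z=\min\{1,\rho/p\}$, with $z=1$ at $p=0$. It spends at most $B$, and

$$(1-p)(1-z)\le(1+\rho-p-\rho/p)_+\le(1-\sqrt\rho)^2.$$

Run the algorithm with the single rule that always follows up. Its reward is the number of benign patients. By Proposition 2(b) and (c), the learner has at most $(1-\sqrt\rho)^2T+o(T)$ expected false positives. This bounds its regret against every class, and Theorem 1 follows. ■

*Theorem 2, upper bound.* For a virtual outcome $(\hat r,\hat c)$, let

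$$g(x)=\max\{\hat r\cdot z:\hat c\cdot z\le x\},$$

where $z$ ranges over action distributions. This function is concave, nondecreasing, piecewise linear and at most 1. Offer the slot allocator a free item of value $g(0)$ and one item for each increasing linear piece of $g$.

If it spends $x$ on these items, it earns at most $g(x)$ by concavity. We return a distribution attaining $g(x)$. Conversely, every action distribution is matched by a fractional choice of the items. The total value offered is at most $T$. Apply Proposition 1(a) with $\beta=0$ and $V=T$, and then Proposition 2. If $\varepsilon>1/20$, the null action suffices.

*Theorem 2, lower bound.* Let $n_1=\lfloor(1-1/\sqrt2)T\rfloor$ and $n_2=T-n_1$. For large $T$, both are at least $B$. Segment $i$ has $n_i$ rounds, in which action $i$ has reward 1 and cost $B/n_i$. All other rewards and costs are zero.

Follow segment 1 either by zeros or by segment 2. Let $z$ be the expected fraction of segment 1 in which action 1 is taken. The two regrets are at least $(1-z)n_1$ and $z(n_2-n_1)$. Their maximum is at least

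$$n_1(n_2-n_1)/n_2=(3-2\sqrt2)T-O(1).\qquad■$$

## Appendix D: Proof of Theorems 3 and 4

*Theorem 3, upper bound.* Put $P=\varphi T$ and $N=(1-\varphi)T$. Take

$$B=\eta(P-T^{3/4}),\qquad V=N+T^{3/4}+8\varepsilon T,\qquad\beta=0.$$

Add the rule that always follows up to $\Pi$. Let the slot allocator refuse all items from the moment the total value offered would exceed $V$. It then always spends at most $B$. On the event of Proposition 2(c), this cutoff is never reached. The regret is therefore at most $(3-2\sqrt2)V+o(T)$.

Every mixture with false negative rate at most $\eta$ meets the budget $B$ after scaling by $1-o(1)$. Dividing by the number of benign patients proves the bound.

*Theorem 3, lower bound.* Let $S=\sqrt{2-2\eta}$. We describe i.i.d. segments by their expected counts. Both streams begin with $\eta P$ cancers and $(1-S/2)N$ benign patients at $\xi_1$.

- The first ends with one segment of $(1-\eta)P$ cancers and $SN/2$ benign patients at $\xi_0$.
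- The second continues with $\eta P$ cancers and $SN/2$ benign patients at $\xi_2$, and ends with $(1-2\eta)P$ cancers at $\xi_0$.

Both satisfy the prevalence condition with probability $1-o(1)$. The learner's expected cost is therefore at most $\eta P+o(T)$.

Suppose that it follows up an expected fraction $z$ of the first segment. Up to $o(T)$, its remaining budget earns at most $(1-z)\eta SN/(2-2\eta)$ in the first stream and $(1-z)SN/2$ in the second. Compare with the rules $\{\xi_1\}$ and $\{\xi_2\}$, respectively. Up to $o(1)$, the excess rates are at least $(1-z)(S-1)/S$ and $z(S-1)$. Their maximum is at least $(S-1)/(S+1)$.

*Theorem 3, unknown prevalence.* Let the first half of the patients have context $\xi_1$ and risk $\eta/2$. Let the second half have context $\xi_0$. Since the second half might be entirely benign, the learner follows up at most a fraction $\eta$ of the first half in expectation.

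If the second half instead consists of cancers, the rule $\{\xi_1\}$ is feasible with probability $1-o(1)$ and has no false positives. The excess rate is then at least $1-\eta-o(1)$. Following up each patient with probability $\eta$ gives the matching upper bound. ■

*Theorem 4.* For the upper bound, use Proposition 1(b) with $V=T$ and $\theta=T/(e^a-1)$, and Proposition 2 with $B'=aB$.

For the lower bound, let $k+2=\lceil e^{a/2+1.05}\rceil$ and $v_i=\frac12(k+1-i)^{-2}$ for $0\le i\le k$. Then $\sum_{i=1}^k(v_i+\rho)\le0.83+k\rho<1$, and

$$\sum_{i=1}^k\Big(1-\frac{v_{i-1}}{v_i}\Big)=\sum_{j=2}^{k+1}\Big(\frac2j-\frac1{j^2}\Big)\ge2\ln(k+2)-2.04>a.$$

Also $v_0\ge e^{-a}/(2e^{2.1})>e^{-a}/17$. Apply Lemma 2 to $k$ singleton rules. ■

## Appendix E: Proof of Theorems 5 and 6

Constants in this appendix may depend on $\rho$ and $|\Pi|$.

**Lemma 3.** Divide a period of $W\le T$ patients into blocks of length $m$, and each block into pieces of length $m_0\ge T^{2/3}$. Let $U$ be the best reward of a strategy that uses one mixture of rules per piece and costs at most $\rho m$ per block. Let OPT refer to this period and the budget $\rho W$. Some learner with cost at most $\rho W$ has expected reward at least

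$$\max\Big\{\mathbb EU,\ \mathbb E\,\mathrm{OPT}-\frac{(1-\rho)^2}4W\Big\}-O\big(\sqrt{Wm}+WT^{-1/7}\big).$$

*Proof:* We first define an allocator for virtual risks $p_t$. Put $\delta=(Wm)^{-1/2}$, $\mu_1=0$ and

$$z_t=\mathbf 1\{1-p_t>\mu_tp_t\},\qquad\mu_{t+1}=\big(\mu_t+\delta(p_tz_t-\rho)\big)_+.$$

If $\mu_t\ge1/\rho$, then $p_tz_t<\rho$ and the price decreases. Hence $\mu_t\le2/\rho$, and $\sum_tp_tz_t\le\rho W+2\sqrt{Wm}/\rho$. The allocator returns $z_t/(1+2\rho^{-2}\sqrt{m/W})$. This meets the budget and loses $O(\sqrt{Wm})$.

Let $z^*$ have virtual cost at most $\rho m$ in each block. By the choice of $z_t$,

$$\sum_t(1-p_t)(z_t^*-z_t)\le\sum_t\mu_t(p_tz_t^*-\rho)-\sum_t\mu_t(p_tz_t-\rho).$$

The price moves by at most $\delta m$ within a block, so the first sum on the right is at most $\delta mW$. Summing $\mu_{t+1}^2\le\mu_t^2+2\delta\mu_t(p_tz_t-\rho)+\delta^2$ shows that the second is at least $-\delta W/2$. The allocator thus loses $O(\sqrt{Wm})$ against every such $z^*$.

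Apply Proposition 2 with horizon $W$, after adding to $\Pi$ the restriction of each rule to each piece. In part (c), the error on each piece is $O(\sqrt{T\ln T})=O(m_0T^{-1/7})$. The strategy attaining $U$ therefore meets the virtual block budgets after scaling by $1-O(T^{-1/7})$. This gives the first bound.

For the second, take $z_t^*=\min\{1,\rho/p_t\}$, which meets every block budget. For $z\in[0,1]$ and $p>\rho$,

$$(1-p)\Big(z-\frac\rho p\Big)\le pz\Big(\frac1p-1\Big)\Big(1-\frac\rho p\Big)\le pz\,\frac{(1-\rho)^2}{4\rho}.$$

When $p_t\le\rho$, $z_t^*=1$ loses nothing. Summing along the virtual optimum shows that $z^*$ earns at least $\widehat{\mathrm{OPT}}-(1-\rho)^2W/4$. Proposition 2 completes the proof. ■

*Theorem 5, upper bound.* Apply Lemma 3 with $m=m_0=\lceil T^{2/3}\rceil$, biopsying the fewer than $m$ leftover patients. The second bound gives the worst-case guarantee.

On an i.i.d. stream, Hoeffding's inequality shows that, with probability $1-o(1)$, every rule's average cost on every block is within $o(1)$ of its overall average. Scaling the optimal mixture then gives $\mathbb EU\ge\mathbb E\,\mathrm{OPT}-o(T)$. The learner is therefore convergent.

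*Theorem 5, lower bound.* Fix $p\in(\rho,1)$. Consider i.i.d. patients who have context $\xi_1$ and risk $p$ with probability $\rho/p$, and otherwise have context $\xi_0$ and cancer. The rule $\{\xi_1\}$ spares every benign patient at expected cost $B$. A convergent learner must therefore follow up all but $o(T)$ of the patients at $\xi_1$, in expectation.

Put $s=(1-\rho)/2$. By time $sT$, the learner has spent $sB-o(T)$ in expectation. Replace the remaining patients by patients with context $\xi_2$ and risk $2\rho/(1+\rho)$. In expectation, these include $B$ cancers and $sT$ benign cases.

The benchmark earns at least $sT-o(T)$. The learner earns at most $(1-s)sT+o(T)$ on the new segment and at most $\rho(1-p)T/p$ before it. Its regret is at least

$$\big(s^2-\rho(1-p)/p\big)T-o(T).$$

Let $T\to\infty$ and then $p\to1$. ■

*Theorem 6.* Take $m_0=2^{\lceil2n/3\rceil}$ and $j=\lceil2\log_2n\rceil$. For large $n$, we have $2^{k-j}\ge m_0$ whenever $k\ge3n/4$.

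For $2^i\ge m_0$, let $U_i$ be the best reward on the whole stream of a strategy with one mixture per piece and cost at most $\rho2^i$ on each dyadic interval of length $2^i$. These numbers lie in $[0,T]$ and are nondecreasing in $i$.

The benchmarks for periods of length $2^k$ sum to at most $U_k$. Apply Lemma 3 in each period with $m=2^{k-j}$. This gives

$$R^{(k)}\le U_k-U_{k-j}+O(T/n).$$

Summing over $3n/4\le k\le n$ telescopes to at most $jT+O(T)$. Dividing by the number of terms proves the theorem. ■
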